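# HSS Method with Two Complex Parameters: Convergence and Optimality for Linear Systems in Generic Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hermitian and skew-Hermitian splitting (HSS) iteration with two complex parameters for $Ax=f$, $A=H+S$, when the eigenvectors of $H$ and $S$ are in Haar-random relative position. The order $n$ tends to infinity, and the two spectra converge without outliers. We prove that whenever $\|A^{-1}\|$ stays bounded, the iteration converges for an explicitly characterized pair of parameters, one of which may be infinite. No definiteness is required. The convergence factor is a product of two root mean squares and is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the limiting condition number. For each fixed $k$, the iterate $x^{(k+1/2)}$ has asymptotically the smallest error attainable by any adaptive or randomized algorithm that makes $k$ sweeps through the eigenbasis of $S$ with $o(n)$ vectors. Both results are also proved for randomly rotated block systems with matrix parameters.

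*Mathematics subject classification:* 65F10, 65Y20, 46L54.

*Key words:* Splitting iteration method, Complex linear system, Complex parameter, Indefinite matrix, Optimal algorithm, Free probability.

## 1. Introduction

Consider the complex linear system

$$Ax=f,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$

where $H=\frac12(A+A^H)$ and $S=\frac12(A-A^H)$, and the iteration

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\\(\beta I+S)x^{(k+1)}=(\beta I-H)x^{(k+\frac12)}+f.\end{cases}\tag{1.2}$$

For $\alpha=\beta>0$ this is the HSS method of Bai, Golub and Ng [1]. Two real parameters were used in [12]. Gu [8] allowed the common value $\alpha=\beta$ to be complex, and bounded the spectral radius of the iteration matrix $T$ in terms of the eigenvalues $\lambda_j$ of $H$ and $i\tau_j$ of $S$.

**Theorem 1.1 ([8]).** *If all $\lambda_j>0$, all $\tau_j\ge0$, and $\alpha=\beta$ satisfies $\operatorname{Re}\alpha>0$, $\operatorname{Im}\alpha\ge0$, then*

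$$\rho(T)\le\omega(\alpha)\equiv\max_j\left|\frac{\alpha-\lambda_j}{\alpha+\lambda_j}\right|\,\max_j\left|\frac{\alpha-i\tau_j}{\alpha+i\tau_j}\right|<1.$$

This result raises three questions:

(1) For which systems can complex parameters make the iteration converge?

(2) Which parameters minimize the actual error, rather than an upper bound?

(3) Can variable parameters, Krylov acceleration, or a different method do better?

In this paper we answer them for a typical matrix with prescribed $\lambda_j$ and $\tau_j$. That is, we take

$$H=\operatorname{diag}(\lambda_j),\qquad S=Q\operatorname{diag}(i\tau_j)Q^H,\tag{1.3}$$

with $Q$ a Haar-distributed unitary matrix, and let $n\to\infty$. We assume that the empirical distributions of the $\lambda_j$ and $\tau_j$ converge weakly to compactly supported measures $\mu$ and $\nu$, and that the largest distance from these numbers to the respective supports tends to zero. We call this the *scalar model*.

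We show that $\|A^{-1}\|$ stays bounded if and only if there is a pair $(\alpha,\beta)$, with $-\alpha\notin\operatorname{supp}\mu$ and $i\beta\notin\operatorname{supp}\nu$, such that

$$\int\frac{\beta-\lambda}{\alpha+\lambda}\,d\mu(\lambda)=0,\qquad\int\frac{\alpha-i\tau}{\beta+i\tau}\,d\nu(\tau)=0,\tag{1.4}$$

$$q^2\equiv\int\left|\frac{\beta-\lambda}{\alpha+\lambda}\right|^2d\mu\int\left|\frac{\alpha-i\tau}{\beta+i\tau}\right|^2d\nu<1.\tag{1.5}$$

One parameter may be $\infty$. The linear factors containing it are then replaced by $1$, and its half-step is omitted. The pair is unique, and with it (1.2) converges with factor $q$ (Theorem 2.1). Thus two complex parameters handle every well-conditioned scalar model, including those in which $H$ and $-iS$ are both indefinite. One complex parameter does not suffice (Example 2).

We then show that these iterates are asymptotically optimal at each fixed step, including the constant in the error (Theorem 3.1). The competing algorithms may know $H$ and all the eigenvalues and may compute without restriction. They are limited only to $o(n)$ products with $Q^H$ and $Q$, arranged in the same number of sweeps. In particular, up to a term vanishing as $n\to\infty$, $x^{(k+1/2)}$ is at least as accurate as $2k$ steps of full GMRES.

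Several ingredients have antecedents. Equations (1.4) are subordination equations of free probability [2]. Their sufficiency, with (1.5), for the invertibility of a free sum is essentially due to Lehner [10], using a theorem of Haagerup and Larsen [9]. It has been used to find outer boundaries of spectra [10,11]. Our convergence theorem needs the converse for non-self-adjoint sums, wherever the origin lies in the resolvent set. We prove this in Lemma 2.2, using a projection familiar from the Fredholm module of a free group [7].

Trace-free half-steps also underlie orthogonal and vector approximate message passing [13,14], and our lower bound uses the conditioning technique of [3,14]. Average-case optimality is known for first-order methods in other models [5,15]. Worst-case results for related splittings can be found in [4,17].

Our results are asymptotic and concern random relative position. They make no claim for structured pairs, such as the nearly commuting $H$ and $S$ of many discretizations.

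## 2. HSS Method with Two Complex Parameters

The proofs apply equally to block systems, so we work in that setting. For (1.2) it is enough to take $p=1$.

**Assumption 2.1.** The integer $p$ is fixed. The deterministic matrices $H_n$ and $\hat S_n$ consist of $p\times p$ blocks of order $n$. These blocks converge strongly: the normalized trace and the spectral norm of every polynomial in them and their adjoints converge to those of a limiting family in a $C^*$-algebra with a faithful tracial state. With $Q_n$ Haar unitary and $\mathbf Q=I_p\otimes Q_n$,

$$S_n=\mathbf Q\hat S_n\mathbf Q^H,\qquad A_n=H_n+S_n.$$

No symmetry of $H_n$ or $\hat S_n$ is required, and we often omit the index $n$. The scalar model satisfies the assumption. Indeed, reordering the $\tau_j$ does not change the law of $S$, so we may order them so that the pairs $(\lambda_j,\tau_j)$ have limiting distribution $\mu\otimes\nu$. The two diagonal matrices then converge strongly.

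By the theorem of Collins and Male [6, Theorem 1.4], the blocks of $H_n$ and $S_n$ almost surely converge strongly to the entries of

$$h\in M_p(\mathcal A),\qquad s\in M_p(\mathcal B).$$

Here $\mathcal A$ and $\mathcal B$ are free subalgebras generating a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\varphi$. Strong convergence extends to block matrices and to inverses of invertible limits. We denote limits by the corresponding lower-case letters.

Either $a=h+s$ is invertible and $\|A_n^{-1}\|\to\|a^{-1}\|$, or the smallest singular value of $A_n$ tends to zero, almost surely in both cases. In the first case we call the model *well conditioned* and put $\kappa=\|a\|\|a^{-1}\|$.

Let $\Gamma=(\Gamma_{ij})_{i,j=1,2}$ be a nonsingular complex matrix with blocks of order $p$, acting as $\Gamma_{ij}\otimes I_n$. Put

$$(U_1,U_2)=(H,I)\Gamma,\qquad\begin{pmatrix}V_1\\V_2\end{pmatrix}=\Gamma^{-1}\begin{pmatrix}I\\S\end{pmatrix}.$$

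Then $A=U_1V_1+U_2V_2$ and $I=\Gamma_{11}V_1+\Gamma_{12}V_2$. We consider the iteration

$$U_1V_1x^{(k+1)}=f-U_2V_2x^{(k)},\qquad x^{(k+\frac12)}=\Gamma_{11}V_1x^{(k+1)}+\Gamma_{12}V_2x^{(k)}.\tag{2.1}$$

The choice

$$\Gamma=\begin{pmatrix}I&-I\\\alpha&\beta\end{pmatrix}\tag{2.2}$$

gives

$$U_1=\alpha+H,\quad U_2=\beta-H,\quad V_1=(\alpha+\beta)^{-1}(\beta+S),\quad V_2=(\alpha+\beta)^{-1}(S-\alpha),$$

and (2.1) becomes (1.2). For $p=1$, an infinite parameter corresponds to replacing its column in (2.2) by $(0,1)^T$. Multiplying $\Gamma$ on the right by a nonsingular block diagonal matrix does not change the iterates, and we identify such choices.

We call $\Gamma$ *admissible* if $u_1$ and $v_1$ are invertible. In that case, for large $n$,

$$C=U_1^{-1}U_2,\qquad D=-V_2V_1^{-1},\qquad A=U_1(I-CD)V_1,\tag{2.3}$$

and the iteration matrix is $T=V_1^{-1}CDV_1$. Its *convergence factor* is

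$$r(\Gamma)=\lim_{k\to\infty}\lim_{n\to\infty}\|T_n^k\|^{1/k}=\rho(cd).$$

Since $\rho(T_n)\le\|T_n^k\|^{1/k}$, we have $\limsup_n\rho(T_n)\le r(\Gamma)$ almost surely.

Let $E$ apply $\varphi$ to each entry of a matrix, and define positive maps on $M_p(\mathbb C)$ by

$$\eta_c(W)=E[c^*Wc],\qquad\eta_d(W)=E[d^*Wd],\qquad\Phi=\eta_d\circ\eta_c.$$

An admissible $\Gamma$ is *balanced* if

$$E[c]=E[d]=0,\qquad q\equiv\rho(\Phi)^{1/2}<1.\tag{2.4}$$

In the scalar model, (2.4) is exactly (1.4)–(1.5).

**Theorem 2.1.** *Under Assumption 2.1, the following statements are equivalent:*

(1) *the model is well conditioned;*

(2) *$r(\Gamma)<1$ for some admissible $\Gamma$;*

(3) *there is a balanced $\Gamma$.*

*The balanced choice $\Gamma_*$ is unique up to the identification above, and $r(\Gamma_*)=q$. Almost surely, for all large $n$, the iteration with $\Gamma_*$ converges for every $f$ and $x^{(0)}$. If $E[a^{-1}]$ is nonsingular, then $\Gamma_*$ has the form (2.2) with*

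$$\alpha_*=E[sa^{-1}]\,E[a^{-1}]^{-1},\qquad\beta_*=E[ha^{-1}]\,E[a^{-1}]^{-1}.\tag{2.5}$$

*If $p=1$ and $E[a^{-1}]=0$, exactly one parameter is infinite.*

For $p=1$, (2.5) reads

$$\alpha_*=\lim_{n\to\infty}\frac{\operatorname{tr}(SA^{-1})}{\operatorname{tr}(A^{-1})},\qquad\beta_*=\lim_{n\to\infty}\frac{\operatorname{tr}(HA^{-1})}{\operatorname{tr}(A^{-1})}.$$

We recall the structure of $L^2(\mathcal M,\varphi)$; see [16]. A *reduced word* is a nonempty product of elements of trace zero taken alternately from $\mathcal A$ and $\mathcal B$. Such words, together with $1$, span a dense subspace. They are orthogonal to $1$, and words of different patterns are orthogonal. For words of the same pattern, the inner product is the product of the inner products of the letters.

Let $P_0$ be the orthogonal projection onto $\mathbb C1$. Let $P$ be the projection onto the closed span of $1$ and the reduced words whose last letter is in $\mathcal B$. Both act entrywise on matrices. From the description of words we see that

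$$P\text{ commutes with left multiplication by }\mathcal B,\qquad P-P_0\text{ with left multiplication by }\mathcal A.\tag{2.6}$$

Suppose that $E[c]=E[d]=0$ and $Pz=z$. Right multiplication of $z$ by $cd$ then only appends two letters. Hence

$$P(zcd)=zcd,\qquad E[zcd]=0,\qquad E[(zcd)^*zcd]=\Phi(E[z^*z]).\tag{2.7}$$

The first lemma is [9, Proposition 4.1] when $p=1$. We include the proof for matrix coefficients.

**Lemma 2.1.** *If $c\in M_p(\mathcal A)$, $d\in M_p(\mathcal B)$ and $E[c]=E[d]=0$, then $\rho(cd)=\rho(\Phi)^{1/2}$.*

*Proof.* Write $q=\rho(\Phi)^{1/2}$ and $\|z\|_2^2=\operatorname{tr}E[z^*z]$. By (2.7), $\|(cd)^k\|_2^2=\operatorname{tr}\Phi^k(I)$. Since $\Phi$ is positive, $\|\Phi^k(I)\|=\|\Phi^k\|\ge q^{2k}$, so $\rho(cd)\ge q$. Moreover, for each $\gamma>q$ there is a $K$ such that every alternating product of $m$ factors $c,d$ has 2-norm at most $K\gamma^{m/2}$.

Let $\Pi$ project onto the words whose first letter is in $\mathcal A$. As $E[c]=0$, left multiplication by $c$ is the sum of

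$$c^+=\Pi c(1-\Pi),\qquad c^0=\Pi c\Pi,\qquad c^-=(1-\Pi)c\Pi.$$

Decompose $d$ in the same way, using the words starting in $\mathcal B$, and expand $(cd)^k=e_1\cdots e_{2k}$. The two projections are orthogonal, so a factor with superscript $0$ or $-$ can be followed only by one with superscript $-$. There remain $4k+1$ terms. Each consists of factors $+$, then at most one factor $0$, then factors $-$.

The operator $e_1^+\cdots e_j^+$ only prefixes letters, so its norm is at most $\|e_1\cdots e_j\|_2$. By taking adjoints, $\|e_j^-\cdots e_{2k}^-\|\le\|e_j\cdots e_{2k}\|_2$. Therefore $\|(cd)^k\|\le K'(4k+1)\gamma^k$, and $\rho(cd)\le q$. □

The next lemma is the main step. It extracts the parameters from the inverse of $a$.

**Lemma 2.2.** *If $a$ is invertible, then*

$$G=E\left[\begin{pmatrix}1\\s\end{pmatrix}a^{-1}(h,1)\right]\in M_{2p}(\mathbb C)$$

*is an idempotent of rank $p$. Every $\Gamma$ with $\Gamma^{-1}G\Gamma=\operatorname{diag}(I_p,0)$ is balanced.*

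*Proof.* Put $u=(h,1)$ and $v=\binom1s$, so that $a=uv$. For any matrix $\psi$ over $\mathcal M$ with $p$ rows, (2.6) gives

$$aP\psi=uP(v\psi)=(P-P_0)(a\psi)+uE[v\psi].$$

Take $\psi=a^{-1}u$. The entries of $a\psi=u$ lie in $\mathcal A$ and are annihilated by $P-P_0$. Hence $aP\psi=uG$, that is,

$$P\psi=\psi G.\tag{2.8}$$

Multiply by $v$ on the left and apply $E$. Since $E[vP\psi]=E[P(v\psi)]=G$, we obtain $G=G^2$. Also $\operatorname{tr}G=\operatorname{tr}E[a^{-1}uv]=p$, so $G$ has rank $p$.

Now let $\Gamma^{-1}G\Gamma=\operatorname{diag}(I_p,0)$. This identity and (2.8) say that

$$E[v_ia^{-1}u_j]=\delta_{i1}\delta_{j1}I,\qquad P(a^{-1}u_1)=a^{-1}u_1,\qquad P(a^{-1}u_2)=0.\tag{2.9}$$

Let $E_{\mathcal A}$ and $E_{\mathcal B}$ be the entrywise trace-preserving conditional expectations. They are the orthogonal projections onto $L^2(\mathcal A)$ and $L^2(\mathcal B)$.

Put $z=v_1a^{-1}u_1$. By (2.6) and (2.9), $Pz=z$ and $E[z]=I$. Words ending in $\mathcal B$ are orthogonal to $\mathcal A$, so

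$$I=E_{\mathcal A}[z]=E_{\mathcal A}[v_1a^{-1}]\,u_1.$$

In a finite von Neumann algebra a one-sided inverse is an inverse. Thus $u_1^{-1}=E_{\mathcal A}[v_1a^{-1}]$, and

$$E[c]=E[v_1a^{-1}u_2]=0.$$

Next, $L^2(\mathcal B)$ is contained in the range of $P$, so $E_{\mathcal B}[a^{-1}u_2]=0$ by (2.9). Applying $E_{\mathcal B}$ to $I=a^{-1}u_1v_1+a^{-1}u_2v_2$ gives $I=E_{\mathcal B}[a^{-1}u_1]\,v_1$. Thus $v_1$ is invertible, and

$$E[d]=-E[v_2a^{-1}u_1]=0.$$

Finally, $z=(1-cd)^{-1}$ by (2.3), so $z=1+zcd$. With $W=E[z^*z]$, (2.7) yields

$$W=I+\Phi(W).$$

Hence $W\succeq I$ and $\Phi(W)\preceq\theta W$, where $\theta=1-1/\|W\|<1$. It follows that $\Phi^k(I)\preceq\theta^kW$, and $\rho(\Phi)\le\theta<1$. □

*Proof of Theorem 2.1.* Lemma 2.2 gives (1)⇒(3). Lemma 2.1 gives (3)⇒(2) and $r(\Gamma_*)=q$. The factorization (2.3) gives (2)⇒(1). Convergence for large $n$ follows from $\limsup\rho(T_n)\le q$.

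If $\Gamma$ is balanced, the Neumann series converges and

$$\Gamma^{-1}G\Gamma=E\left[\begin{pmatrix}1\\-d\end{pmatrix}\sum_{j\ge0}(cd)^j\,(1,c)\right]=\operatorname{diag}(I_p,0),$$

because reduced words have trace zero. So the two block columns of $\Gamma$ span the range and the kernel of $G$. This proves uniqueness.

The second block columns of $G$ and $I-G$ are

$$\begin{pmatrix}E[a^{-1}]\\E[sa^{-1}]\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-E[a^{-1}]\\E[ha^{-1}]\end{pmatrix}.$$

If $E[a^{-1}]$ is nonsingular, they span the range and the kernel, which gives (2.5). For $p=1$ we have $E[a^{-1}]=G_{12}=-\Gamma_{11}\Gamma_{12}/\det\Gamma$, which gives the last assertion. □

## 3. Optimality of the Iterates

We compare (2.1) with the following class of methods. An *algorithm* knows $H$, $\hat S$ and $f$. It may use a random seed independent of $Q$ and perform arbitrary measurable computations. It learns about $Q$ only through products $Q^Hy$ and $Qy$ with adaptively chosen vectors $y\in\mathbb C^n$. A *sweep* consists of any number of products with $Q^H$, followed by any number of products with $Q$.

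Operations with $H$ are therefore free. One sweep suffices to apply any functions of $S$ and $S^H$, such as shifted inverses, to a collection of vectors. Starting from $x^{(0)}=0$, the iteration (2.1) produces $x^{(k)}$ and $x^{(k+1/2)}$ in $k$ sweeps.

In this section $o(1)$ denotes a quantity tending to zero in probability as $n\to\infty$. For $\Gamma=\Gamma_*$ we put

$$w=U_1^{-1}f,\qquad L=\Gamma_{11}C-\Gamma_{12},\qquad\Sigma_k=\sum_{j\ge k}\Phi^j\big(\eta_d(E[l^*l])\big).$$

**Theorem 3.1.** *Let Assumption 2.1 hold and let the model be well conditioned. Let $f=f_n$ be deterministic with bounded norm, let $x_*=A^{-1}f$, and run (2.1) with $\Gamma_*$ from $x^{(0)}=0$. Then, for each fixed $k\ge0$,*

$$\|x_*-x^{(k+\frac12)}\|^2=w^H(\Sigma_k\otimes I_n)w+o(1).\tag{3.1}$$

*The output $\hat x$ of any algorithm using at most $k$ sweeps and at most $N_n=o(n)$ products satisfies*

$$\|x_*-\hat x\|^2\ge\|x_*-x^{(k+\frac12)}\|^2+(1-o(1))\,\|\hat x-x^{(k+\frac12)}\|^2-o(1).\tag{3.2}$$

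Thus an algorithm can match the HSS error only by reproducing the HSS iterate, up to $o(1)$. For $p=1$ and finite parameters, (3.1) reads

$$\|x_*-x^{(k+\frac12)}\|^2=\frac{(1+\|c\|_2^2)\|d\|_2^2}{1-q^2}\;q^{2k}\,\|(\alpha_*I+H)^{-1}f\|^2+o(1),$$

where $\|c\|_2^2$ and $\|d\|_2^2$ are the two integrals in (1.5).

To prepare the proof, write $D=\mathbf Q\hat D\mathbf Q^H$. The matrices $C$ and $\hat D$ are deterministic and bounded. By (2.4), the normalized traces of all their blocks tend to zero. Define $y_0=w$ and

$$\begin{aligned}z_t&=\mathbf Q^Hy_t,&y_{t+1}&=\hat Dz_t&&(t\text{ even}),\\z_t&=\mathbf Qy_t,&y_{t+1}&=Cz_t&&(t\text{ odd}).\end{aligned}$$

For fixed $t$ these vectors are bounded, and $z_{2j+1}=D(CD)^jw$.

We reveal $Q$ in stages $t=0,1,\dots$. In stage $t$ we first perform the $p$ products needed for $z_t$. If $t<2k$, the algorithm then performs its corresponding half-sweep, whose products are of the same type. Let $\mathcal F_t$ be the information available before stage $t$, including the seed. Then $y_t$ is $\mathcal F_t$-measurable, and $\hat x$ is $\mathcal F_{2k}$-measurable.

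**Lemma 3.1.** *Fix $t$. For every bounded $\mathcal F_t$-measurable vector $\xi$ and every bounded deterministic block matrix $M$,*

$$\xi^Hz_t=o(1),\qquad z_t^HMz_t=y_t^H(E_n[M]\otimes I_n)y_t+o(1),\tag{3.3}$$

*where $E_n[M]$ is the matrix of normalized traces of the blocks.*

*Proof.* At any moment, the products made so far determine $Q$ on a subspace, and $Q^H$ on its image. Conditionally on the history, $Q$ is a uniformly distributed isometry between the orthogonal complements. This follows from invariance of Haar measure, by induction on the number of products.

Let $\mathcal I_t$ and $\mathcal O_t$ be these two known subspaces before stage $t$, on the input and output sides of that stage. Their dimension is at most $N_n+pt=o(n)$. We prove (3.3) together with the following statement, by induction on $t$:

$$\text{each of the }p\text{ components of }y_t\text{ has projection }o(1)\text{ onto }\mathcal I_t.\tag{3.4}$$

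For $t=0$, (3.4) holds because $\mathcal I_0=\{0\}$.

Suppose that (3.4) holds for $t$. Project the components of $y_t$ onto $\mathcal I_t^\perp$, and choose an $\mathcal F_t$-measurable orthonormal basis $e_1,\dots,e_m$ of their span, with $m\le p$. Given $\mathcal F_t$, the images $g_1,\dots,g_m$ form a uniformly distributed orthonormal frame in $\mathcal O_t^\perp$. This space has dimension $n'=n-o(n)$. By (3.4), the components of $z_t$ are

$$z_t^{[b]}=\sum_i\big(e_i^Hy_t^{[b]}\big)g_i+o(1).\tag{3.5}$$

For an $\mathcal F_t$-measurable unit vector $\zeta$, we have $\mathbb E[|\zeta^Hg_i|^2\mid\mathcal F_t]\le1/n'$. For a bounded deterministic matrix $B$ of order $n$,

$$g_i^HBg_j=\delta_{ij}\,n^{-1}\operatorname{tr}B+o(1).\tag{3.6}$$

Indeed, the conditional variance is $O(1/n')$, and compression to $\mathcal O_t^\perp$ changes the trace by $o(n)$. Substituting these estimates in (3.5), and using (3.4), proves (3.3).

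It remains to prove (3.4) for $t+1$. Up to $o(1)$, each component of $y_{t+1}$ is a bounded combination of vectors $Bg_j$, where $B$ is a block of $C$ or $\hat D$. The input and output sides are exchanged at the next stage, so

$$\mathcal I_{t+1}=\mathcal O_t\oplus\operatorname{span}\{g_i\}\oplus\operatorname{span}\{g'_1,g'_2,\dots\}.$$

Here the $g'_i$ are the at most $N_n$ new orthonormal directions produced by the algorithm in stage $t$. We estimate the projections of $Bg_j$ onto the three summands.

- The first has mean square at most $\|B\|^2\dim\mathcal O_t/n'$, which tends to zero.
- The second is $o(1)$ by (3.6), since $n^{-1}\operatorname{tr}B\to0$.
- Each $g'_i$, conditionally on everything preceding it (including $g_j$), is uniform on the unit sphere of a subspace of dimension $n-o(n)$. The third projection therefore has mean square $O(N_n/n)$.

This completes the induction. □

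*Proof of Theorem 3.1.* From (2.1) and (2.3),

$$V_1x^{(k+1)}=w+CDV_1x^{(k)},\qquad x^{(k+\frac12)}=\Gamma_{11}w+LDV_1x^{(k)}.$$

The same identities hold with every iterate replaced by $x_*$. Hence

$$x^{(k+\frac12)}=\Gamma_{11}w+\sum_{j<k}Lz_{2j+1}.$$

For $J>k$, the error $e=x_*-x^{(k+1/2)}$ is

$$e=\sum_{j=k}^{J-1}Lz_{2j+1}+LD(CD)^J(I-CD)^{-1}w.\tag{3.7}$$

The upper limit, as $n\to\infty$, of the norm of the last term is almost surely at most a constant times $\|(cd)^J\|$. By Lemma 2.1 this tends to zero as $J\to\infty$.

By the first formula in (3.3), distinct terms of the sum have inner product $o(1)$. Applying the second formula successively at $t=2j+1,2j,\dots,0$ gives

$$\|Lz_{2j+1}\|^2=w^H\Big(\Phi^j\big(\eta_d(E[l^*l])\big)\otimes I_n\Big)w+o(1).$$

Letting first $n$ and then $J$ tend to infinity proves (3.1).

The vector $\xi=\hat x-x^{(k+1/2)}$ is $\mathcal F_{2k}$-measurable. If it is nonzero, apply the first formula in (3.3) to $L^H\xi/\|\xi\|$. Together with (3.7), this shows that $|e^H\xi|\le\delta_n\|\xi\|$ with $\delta_n=o(1)$. Therefore

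$$\|e-\xi\|^2\ge\|e\|^2+(1-\delta_n)\|\xi\|^2-\delta_n,$$

which is (3.2). □

**Remark 3.1.** A product of at most $2k$ factors from $H,H^H,S,S^H$ contains at most $k$ maximal runs of the factors $S,S^H$. All such products can be applied to $f$ simultaneously in $k$ sweeps. Thus (3.2) applies to $2k$ steps of full GMRES and to $k$ steps of conjugate gradients on the normal equations, started from zero. It also applies to $k$ HSS steps with adaptively chosen parameters, and to $k$ steps of GMRES with any right HSS preconditioner.

**Corollary 3.1.** *Under Assumption 2.1, if the model is well conditioned, then*

$$q=\min_{\Gamma\text{ admissible}}r(\Gamma)\le\frac{\kappa-1}{\kappa+1}.$$

*Proof.* We have $(h,1)\Gamma_*\binom c{-1}=u_1c-u_2=0$, and so $\Gamma_*\binom c{-1}=\binom1{-h}l$. Multiplying by $\Gamma_*^{-1}$ and taking the second block row shows that $l$ has a left inverse. Thus $E[l^*l]$ is positive definite, and $E[l^*l]\succeq\delta\eta_c(I)$ for some $\delta>0$. Consequently

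$$\Sigma_k\succeq\delta\Phi^{k+1}(I),\qquad\|\Sigma_k\|\ge\delta q^{2k+2}.$$

Suppose that, for every $k$, some $k$-sweep algorithm with $o(n)$ products has error at most $K\gamma^k\|f\|$ for all $f$ and all large $n$. Choose $f=U_1(\zeta\otimes e_1)$, where $\zeta$ is a unit leading eigenvector of $\Sigma_k$ and $e_1$ is a coordinate vector. Theorem 3.1 gives

$$\delta q^{2k+2}\le K^2\|u_1\|^2\gamma^{2k}\qquad\text{for all }k,$$

so $q\le\gamma$.

The iteration with an admissible $\Gamma$ provides such algorithms for every $\gamma>r(\Gamma)$. By Remark 3.1, the Chebyshev iteration for $A^HAx=A^Hf$ provides them for every $\gamma>(\kappa-1)/(\kappa+1)$. □

## 4. Implementation Aspects

We return to the scalar model. A step of (1.2) costs two shifted solves, as in [8]. To find the parameters, define

$$F_m(z)=\left(\int\frac{dm(t)}{z+t}\right)^{-1}-z$$

for a probability measure $m$. For finite parameters, equations (1.4) are $\beta=F_\mu(\alpha)$ and $\alpha=iF_\nu(-i\beta)$. This suggests the scalar iteration

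$$\beta_j=F_\mu(\alpha_j),\qquad\alpha_{j+1}=iF_\nu(-i\beta_j).\tag{4.1}$$

By Theorem 2.1, any admissible fixed point satisfying (1.5) is the optimal pair.

Differentiating (1.4) shows that the two maps in (4.1) have derivatives $\int c^2d\mu$ and $\int d^2d\nu$ at that pair, where $c$ and $d$ denote the integrands in (1.4). The product of these derivatives has modulus at most $q^2<1$. So (4.1) converges locally whenever the optimal parameters are finite.

In that case, replacing $\mu$ and $\nu$ by the empirical distributions perturbs this local contraction by a uniformly vanishing amount. Its fixed point therefore tends to $(\alpha_*,\beta_*)$, and by continuity the iterates satisfy the same asymptotic estimates. Only the traces of the two shifted inverses are needed.

For the class considered in [8], the convergence of (4.1) is global, and $q$ can be read off from the arguments of the parameters.

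**Theorem 4.1.** *In the scalar model, suppose that $\operatorname{supp}\mu\subset(0,\infty)$ and $\operatorname{supp}\nu\subset[0,\infty)$, and that neither measure is a point mass. Then (4.1) converges geometrically to $(\alpha_*,\beta_*)$ from every $\alpha_0$ in the open first quadrant $\Omega$. Moreover,*

$$0<\arg\beta_*<\arg\alpha_*<\frac\pi2,\qquad q^2=\frac{\tan\arg\beta_*}{\tan\arg\alpha_*}.\tag{4.2}$$

*In particular, the two parameters are nonreal and distinct.*

*Proof.* Let $m$ be $\mu$ or $\nu$, and let $z\in\overline\Omega$ with $-z\notin\operatorname{supp}m$. Put $M_j=\int t^j|z+t|^{-2}dm$. Then $F_m(z)=(\bar zM_1+M_2)/(\bar zM_0+M_1)$, which is a positive multiple of

$$|z|^2M_0M_1+M_1M_2+(M_0M_2+M_1^2)\operatorname{Re}z+i(M_0M_2-M_1^2)\operatorname{Im}z.$$

Here $M_0M_2>M_1^2>0$. Thus $\operatorname{Re}F_m(z)>0$, and $\operatorname{Im}F_m(z)$ has the sign of $\operatorname{Im}z$. For $z\in\Omega$ we also get $\arg F_m(z)<\arg z$.

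Since $F_\mu(\infty)=\int\lambda\,d\mu$, the function $F_\mu$ maps $\overline\Omega\cup\{\infty\}$ onto a compact subset of $\{\operatorname{Re}\beta>0,\ \operatorname{Im}\beta\ge0\}$. The map $\beta\mapsto iF_\nu(-i\beta)=i\,\overline{F_\nu(i\bar\beta)}$ sends this set into $\Omega$. Their composition is therefore a holomorphic self-map of $\Omega$ with relatively compact image. By the Schwarz–Pick lemma, it has a unique fixed point $\alpha$, which attracts every orbit geometrically. The number $\beta=F_\mu(\alpha)$ lies in $\Omega$, and $\arg\beta<\arg\alpha$.

The identities $\beta-\alpha c=\lambda(1+c)$ and $\alpha-\beta d=i\tau(1+d)$ give

$$\operatorname{Im}[(\beta-\alpha c)(1+\bar c)]=0,\qquad\operatorname{Re}[(\alpha-\beta d)(1+\bar d)]=0.$$

Integrating and using (1.4), we obtain

$$\operatorname{Im}\beta=\|c\|_2^2\operatorname{Im}\alpha,\qquad\operatorname{Re}\alpha=\|d\|_2^2\operatorname{Re}\beta.\tag{4.3}$$

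Hence $q^2=\tan\arg\beta/\tan\arg\alpha<1$. The pair is balanced, and so it equals $(\alpha_*,\beta_*)$. □

The identities (4.3) use only (1.4), and hold for indefinite problems as well.

## 5. Examples

The values below are obtained from the formulas above, not from numerical experiments.

**Example 1.** Let $\mu$ and $\nu$ be semicircle laws of variance one with nonzero means $\lambda_0$ and $\tau_0$. Put $\zeta=\lambda_0+i\tau_0$. For $|z|>1$, the centered semicircle law $m$ satisfies $\int(z+z^{-1}+t)^{-1}dm=z^{-1}$. Applying this with $z=\zeta$ and $z=-i\zeta$, and then using (4.3), gives

$$\alpha_*=i\tau_0+\frac1\zeta,\qquad\beta_*=\lambda_0-\frac1\zeta,\qquad q=\frac1{|\zeta|^2-1}\qquad\text{for }|\zeta|>\sqrt2.$$

Table 5.1: Optimal parameters and convergence factors for Example 1 with $\lambda_0=\tau_0$.

| $\lambda_0$ | support of $\mu$ and $\nu$ | limiting bound $\omega(\alpha)$ | $\alpha_*$ | $\beta_*$ | $q$ |
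|---|---|---|---|---|---|
| $5/2$ | $[1/2,\,9/2]$ | $0.404$ at $\alpha=\frac32e^{i\pi/4}$ | $0.2+2.3i$ | $2.3+0.2i$ | $2/23$ |
| $2$ | $[0,\,4]$ | at least $1$ | $0.25+1.75i$ | $1.75+0.25i$ | $1/7$ |
| $3/2$ | $[-1/2,\,7/2]$ | at least $1$ | $\frac13+\frac76i$ | $\frac76+\frac13i$ | $2/7$ |

In the last row both $H$ and $-iS$ are indefinite, yet two steps reduce the optimal error by more than a factor of ten.

**Example 2.** Let $n$ be even. Let $H$ have eigenvalues $\pm\lambda$ and $S$ have eigenvalues $\pm i\tau$, with equal multiplicities and $0<\tau<\lambda$. For $\alpha=\beta$ we have $|\det T|=1$ whenever $T$ is defined. So no single complex parameter gives $\rho(T)<1$.

The balanced pair is $(\alpha_*,\beta_*)=(0,\infty)$, with $q=\tau/\lambda$. The triangle inequality gives $\kappa\le(\lambda+\tau)/(\lambda-\tau)$. Hence the bound $q\le(\kappa-1)/(\kappa+1)$ of Corollary 3.1 is attained.

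**Example 3.** Take any scalar model, including one that is not well conditioned, and fix $\varepsilon>0$. The minimizer of $\|Ax-f\|^2+\varepsilon^2\|x\|^2$ is determined by

$$\left[\begin{pmatrix}\varepsilon I&H\\-H&\varepsilon I\end{pmatrix}+\begin{pmatrix}0&S\\S&0\end{pmatrix}\right]\begin{pmatrix}y\\x\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix}.$$

This system satisfies Assumption 2.1 with $p=2$, and its inverse has norm at most $1/\varepsilon$. Thus, for every pair $\mu,\nu$, it is solved by a stationary iteration (2.1) that is optimal in the sense of Theorem 3.1.
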